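\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sav}{\mathrm{sav}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\lin}{\mathrm{in}}
\newcommand{\lout}{\mathrm{out}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\st}[2]{\mbox{$[#1]\ #2$}}
\newcommand{\nt}[1]{\mathbf{#1}}

\title{An $(11/10+\varepsilon)$-approximation on quasi split graphs\\ and new lower bounds for scheduling stretched coupled-tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization for stretched coupled-tasks on one processor under compatibility constraints. When the compatibility graph is a quasi split graph, we give a deterministic polynomial-time $(11/10+\varepsilon)$-approximation for every fixed $\varepsilon>0$. The previous ratio was $5/4$. It was stated for a single stretch factor on the independent set, a restriction that we do not need. Unless $\mathcal P=\mathcal{NP}$, no ratio below $305/304$ is achievable on these graphs. For $1$-stage bipartite graphs of maximum degree four with three stretch factors, we raise the inapproximability bound from $2821/2820$ to $673/672$.

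\smallskip\noindent
\textbf{Keywords:} coupled-task, compatibility graph, local search, approximation, inapproximability.
\end{abstract}

\section{Introduction, motivation, model}

A radar measurement occupies a processor twice, once to send a pulse and once, after a fixed delay, to receive its echo. Shapiro \cite{Shapiro} modelled it as a \emph{coupled-task}: two sub-tasks separated by a prescribed idle time. Other measurements may use this idle time provided that they do not interfere, which is expressed by a \emph{compatibility graph} $G_c$ on the tasks \cite{SDGK}. The \emph{span} of a task runs from the start of its first sub-task to the end of its second. In a valid schedule no two sub-tasks overlap, and two tasks with overlapping spans are adjacent in $G_c$. The makespan $C_{max}$ is to be minimized, and $\OPT$ denotes its optimal value.

A task $x$ is \emph{stretched} if its two sub-tasks and its idle time have the same length $\alpha(x)$, its \emph{stretch factor}. As in \cite{DGKS,GKDS}, the graph has two kinds of edges.
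\begin{itemize}
\item An arc from $x$ to $y$ requires $3\alpha(x)\le\alpha(y)$. A sub-task of $y$ does not fit in the idle time of $x$. Hence, if the spans overlap, $x$ lies entirely in the idle time of $y$.
\item A non-oriented edge $\{x,x'\}$ requires $\alpha(x)=\alpha(x')$. If the spans overlap, the starting times differ by exactly $\alpha(x)$. The two tasks then form a \emph{pair}, which fills an interval of length $4\alpha(x)$. No third task with this stretch factor can overlap the pair.
\end{itemize}
We consider graphs on $X\cup Y$ in which $Y$ is independent and all edges between $X$ and $Y$ are oriented towards $Y$. Such a graph is \emph{$1$-stage bipartite} if $X$ is independent too. It is \emph{quasi split} if it is connected and $X$ induces a connected, non-complete graph $G_X$ of non-oriented edges. In the latter case all $X$-tasks have the same stretch factor. In the three-field notation, $\#(X)$ is the number of distinct stretch factors in $X$, and $d_{G_c}(X)$ stands for the degrees of its tasks.

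Giroudeau, K\"onig, Darties and Simonin \cite{GKDS} showed that the problem is $\mathcal{NP}$-hard on quasi split graphs and gave the ratio $5/4$ when $\#(Y)=1$. They also stated the inapproximability bound $1+1/2820$ for $1$-stage bipartite graphs with $\#(X)=2$, $\#(Y)=1$, $d_{G_c}(X)\in\{1,2\}$ and $d_{G_c}(Y)\in\{3,4\}$. Other topologies are treated in \cite{DGKS}. We know of no later bound stated for either class, but progress on set packing applies to a special case. If $\alpha(y)=4\alpha(x)$ for all $x\in X$ and $y\in Y$, maximizing the time saved over the sequential schedule is a weighted $3$-set packing problem, and the saving is at most $\OPT/2$. The recent $(3/2+\varepsilon)$-approximation of Wang, Yu and Yu \cite{WYY} then gives $7/6+\varepsilon$. Even a $4/3$-approximation of the saving would give only $9/8$ by this argument.

Our main result, Theorem~\ref{thm:main}, is the ratio $11/10+\varepsilon$ on all quasi split graphs. We do not claim that this ratio is tight. Before it, we raise the bipartite lower bound to $1+1/672$ (Theorem~\ref{thm:bip}) and rule out an approximation scheme on quasi split graphs unless $\mathcal P=\mathcal{NP}$ (Theorem~\ref{thm:qs}).

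The algorithm is a local search with modified weights, in the tradition of Berman \cite{Berman}. It works on a family of sets of size at most three that is closed under taking subsets. Such families were studied, with other weights, by Duh and F\"urer \cite{DF} and by Neuwohner \cite{Neu}. Moves of logarithmic size and bounded width, their detection by colour coding, and the graph lemma that produces them are due to Cygan \cite{Cyg}. Recursively computed gains, their projection through level sets, and averaging over the depth appear in \cite{WYY}; see also \cite{Ruozzi} for supermodularity on graph covers. What we add is a choice of supermodular weights, a charging scheme that combines the two techniques, and a division of the idle times into slots that preserves the ratio. In the reductions, a large task serves as a switch, as in \cite{DGKS,GKDS} and in budgeted allocation \cite{CG}, where larger gaps are known without degree bounds.

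\section{Complexity and approximation results}

\subsection{Lower bounds}

Both reductions start from the following result of Karpinski, Lampis and Schmied. A \emph{hybrid system} has $21m$ Boolean variables, arranged on disjoint cycles whose lengths are multiples of $7$. Every seventh variable of a cycle is a \emph{contact}, and the others are \emph{checkers}. The system consists of:
\begin{itemize}
\item $21m$ \emph{cycle equations} $u=u'$, one for every two consecutive variables;
\item $9m$ \emph{matching equations} $u\ne u'$, which partition the checkers and always join different cycles;
\item $m$ \emph{ternary equations} $u_1\oplus u_2\oplus u_3=1$, which partition the contacts.
\end{itemize}

\begin{fact}[{\cite[Theorem 3 and its construction]{KLS}}]\label{fact:kls}
For every small $\delta>0$, it is $\mathcal{NP}$-hard to distinguish hybrid systems in which some assignment violates at most $\delta m$ equations from those in which every assignment violates at least $(1/2-\delta)m$.
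\end{fact}

Call an assignment \emph{proper} if it satisfies all matching equations. In the first case of Fact~\ref{fact:kls}, flipping one checker of each violated matching equation gives a proper assignment with at most $2\delta m$ violations.

The two reductions share the following tasks, all of stretch factor $1$. Orient the cycles. For each arc $(u,u')$ create a \emph{link}, denoted both $\lout(u)$ and $\lin(u')$. For each contact $u$ create two \emph{literals} $t_u$ and $f_u$. A \emph{switch} is a matching equation or a contact, so there are $12m$ switches. Each has two \emph{sides}:
\begin{center}
\begin{tabular}{l|ll}
switch & side for $u=1$ & side for $u=0$\\ \hline
equation $u\ne u'$ & $\{\lout(u),\lin(u')\}$ & $\{\lin(u),\lout(u')\}$\\
contact $u$ & $\{\lout(u),f_u\}$ & $\{\lin(u),t_u\}$
\end{tabular}
\end{center}
Choosing one side of each switch is the same as choosing a proper assignment. The literal of a contact that is not in its chosen side is \emph{left over}. It is $t_u$ if $u=1$, and $f_u$ otherwise.

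A link lies in two chosen sides if its arc has values $(1,0)$, in none if it has values $(0,1)$, and in one otherwise. The first two kinds of arcs are equally numerous on each cycle. Let $a$ be the total number of each kind, and let $b$ be the number of violated ternary equations. The assignment violates exactly $2a+b$ equations.

\begin{theorem}\label{thm:bip}
It is $\mathcal{NP}$-hard to approximate
\[
1\,|\,\alpha,\ G_c=\text{$1$-stage bipartite},\ \#(X)=2,\ \#(Y)=1,\ d_{G_c}(X)=2,\ d_{G_c}(Y)\in\{3,4\}\,|\,C_{max}
\]
within any constant ratio smaller than $673/672$.
\end{theorem}

\begin{proof}
The $X$-tasks are \emph{small} (factor $1$) or \emph{large} (factor $2$). The $Y$-tasks, called \emph{boxes}, have factor $6$, so a box holds one large task or up to two small ones.

Each switch receives one large task and one box per side. This box is adjacent to the large task and to the two tasks of the side. Each ternary equation, with literals $t_i,f_i$ for $i=1,2,3$, receives a large task $h$, small tasks $\ell_1,\ell_2,\ell_3$, and four boxes with neighbourhoods
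\[
F:\{h,f_1,f_2,f_3\},\quad T_1:\{h,\ell_1,\ell_3\},\quad T_2:\{t_1,t_2,\ell_1,\ell_2\},\quad T_3:\{t_3,\ell_2,\ell_3\}.
\]
The degrees are as announced. There are $28m$ boxes, so the optimal makespan is $504m$ plus the least possible total length of the $X$-tasks left outside the boxes.

These four boxes can hold $h,\ell_1,\ell_2,\ell_3$ and the three left-over literals if and only if the equation is satisfied. Indeed, let $j$ be the number of its contacts with value $1$.
\begin{itemize}
\item If $j=0$, three literals compete for $F$.
\item If $j=2$, one literal needs $F$, so $h$ goes in $T_1$. Five small tasks then compete for $T_2$ and $T_3$.
\item If $j=3$, put $h$ in $F$ and fill $T_1,T_2,T_3$ with $\{\ell_1,\ell_3\}$, $\{t_1,t_2\}$, $\{t_3,\ell_2\}$.
\item If $j=1$, put $h$ in $T_1$ and the two left-over $f_i$ in $F$. Fill $T_2,T_3$ with $\{t_i,\ell_1\}$, $\{\ell_2,\ell_3\}$ if the left-over $t_i$ has $i\le2$, and with $\{\ell_1,\ell_2\}$, $\{t_3,\ell_3\}$ otherwise.
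\end{itemize}

Given a proper assignment, put the tasks of the chosen sides in their boxes, and put the large task of each switch in its other box. A link chosen twice goes in either box. Only $a$ links and seven tasks per violated ternary equation remain outside. The makespan is at most $504m+3a+24b$, which is at most $(504+48\delta)m$ in the first case of Fact~\ref{fact:kls}.

Conversely, consider a schedule. A large task lying outside can be moved into an adjacent box. This ejects at most two small tasks and does not increase the makespan. So we may assume that all large tasks are in boxes. In each switch, choose the side whose box does not hold the large task. Then $a$ links are outside, and so is a literal or an $\ell_i$ of each violated ternary equation. The makespan is at least $504m+3(a+b)\ge504m+\frac32(2a+b)$. In the second case of Fact~\ref{fact:kls}, this is at least $(504+\frac34-\frac32\delta)m$. The ratio of the two bounds tends to $673/672$ as $\delta\to0$.
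\end{proof}

On a quasi split graph we rescale time so that $\alpha(x)=1$ on $X$. By the description of the edges in Section~1, a schedule divides $X$ into pairs, of length $4$, and \emph{singles}, of length $3$. Each of them lies in the idle time of a $Y$-task compatible with its members, or outside all $Y$-tasks. Let $p_y,s_y$ count the pairs and singles inside $y$, and let $p_0,s_0$ count those outside. Such an arrangement can be scheduled if and only if $4p_y+3s_y\le\alpha(y)$ for every $y$, and its best makespan is
\begin{equation}\label{eq:cost}
3\sum_{y\in Y}\alpha(y)+4p_0+3s_0 .
\end{equation}

\begin{theorem}\label{thm:qs}
On quasi split graphs, it is $\mathcal{NP}$-hard to approximate the makespan within any constant ratio smaller than $305/304$, even if all $X$-tasks have stretch factor $1$ and all $Y$-tasks have stretch factor $4$.
\end{theorem}

\begin{proof}
Let $X$ consist of the links, the literals and one more task $q$ for each ternary equation. Thus $|X|=28m$. In $G_X$, every side is an edge, and every ternary equation gives two cliques $\{q,t_1,t_2,t_3\}$ and $\{f_1,f_2,f_3\}$. Each switch becomes a $Y$-task adjacent to the four tasks of its sides.

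The only edges among these four tasks are the two sides. To see this, recall that an edge between links has the form $\{\lout(u),\lin(u')\}$, where $u$ and $u'$ are matched and lie on different cycles. Hence, in any schedule, the content of a $Y$-task is contained in one of its sides. Choose such a side for every switch, and let $a'$ be the number of tasks that belong to a chosen side but are executed outside. Exactly $24m-a-a'$ tasks are inside, so \eqref{eq:cost} equals
\[
144m+2(4m+a+a')+s_0=152m+2a+2a'+s_0 .
\]

A proper assignment gives a schedule with $a'=0$, in which $q$ and the left-over literals of each equation are paired within their cliques as far as possible. No single is left if the equation is satisfied, and two are left otherwise. So $s_0\le a+2b$, and the makespan is at most $(152+4\delta)m$ in the first case of Fact~\ref{fact:kls}.

Conversely, consider a schedule and its chosen sides. Call a ternary equation \emph{charged} if one of its seven tasks is an outside single, or if one of its literals or one of the links at its contacts is counted in $a'$. Contacts are not consecutive, so at most $a'+s_0$ equations are charged.

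Consider a violated ternary equation that is not charged. Its outside tasks are exactly $q$ and the three left-over literals, and they are all paired. Each of the two cliques contains an odd number of them. Hence the left-over literal of some contact $u$ is paired with a link at $u$. This link is outside and is not counted in $a'$. It therefore lies in no chosen side, and its cycle equation is violated. Flipping $u$ repairs this cycle equation and the ternary equation, and breaks at most one cycle equation.

These flips do not interact. After performing them, we have an assignment violating at most $2a+a'+s_0$ equations. In the second case of Fact~\ref{fact:kls}, the makespan is therefore at least $(152+\frac12-\delta)m$.

Finally, add one $X$-task adjacent to all other $X$-tasks and to no $Y$-task. The graph becomes quasi split, and the optimum increases by an amount between $0$ and $3$. We may assume $m$ large, so the ratio of the two bounds can be made arbitrarily close to $305/304$.
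\end{proof}

\subsection{Approximation on quasi split graphs}

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon>0$, scheduling stretched coupled-tasks with a quasi split compatibility graph admits a deterministic polynomial-time $(11/10+\varepsilon)$-approximation. The stretch factors of the $Y$-tasks may be arbitrary.
\end{theorem}

The proof divides the idle times into slots, which turns the problem into a partition problem with blocks of size at most three. We then run a local search and compare its result with an arbitrary partition.

\paragraph{Slots and blocks.}
Put $\kappa_y=\min\{\lfloor\alpha(y)\rfloor,3|X|\}$. Every schedule satisfies $4p_y+3s_y\le\kappa_y$. We divide the idle time of $y$ into \emph{long} slots of length $4$ and \emph{short} slots of length $3$, according to two \emph{layouts}. There is no slot if $\kappa_y\le2$. Otherwise the numbers of long and short slots are as follows.
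\begin{center}
\begin{tabular}{c|ccccc}
$\kappa_y$ & $4k$ & $4k+3$ & $4k+2$ & $5$ & $4k+1$ with $k\ge2$\\ \hline
layout 1 & $(k,0)$ & $(k,1)$ & $(k-1,2)$ & $(1,0)$ & $(k,0)$\\
layout 2 & $(k,0)$ & $(k,1)$ & $(k-1,2)$ & $(1,0)$ & $(k-2,3)$
\end{tabular}
\end{center}
For a given layout, let $U$ be the set of all $X$-tasks and slots, and put $n=|U|$. A \emph{block} is a subset of $U$ of one of the four types below. Each type has a \emph{saving} $\sav$, a \emph{potential} $v$ and a \emph{target} $\theta$.
\begin{center}
\begin{tabular}{c|l|ccc}
type & content & $\sav$ & $v$ & $\theta$\\ \hline
singleton & one task or one slot & 0 & 0 & 0\\
XX & two adjacent $X$-tasks & 2 & 1 & 8\\
XZ & a slot of $y$ and a neighbour of $y$ & 3 & 2 & 14\\
XXZ & a long slot of $y$ and two adjacent neighbours of $y$ & 6 & 4 & 24
\end{tabular}
\end{center}
These functions are extended to families of blocks by summation, and \emph{partition} always means a partition of $U$ into blocks. Let $W=3|X|+3\sum_y\alpha(y)$. By \eqref{eq:cost}, a partition $\cA$ gives a schedule of makespan $W-\sav(\cA)$.

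\begin{lemma}\label{lem:layout}
There are partitions $\cO_1$ for layout 1 and $\cO_2$ for layout 2 such that
\[
\tfrac34\,\theta(\cO_1)+\tfrac14\,\theta(\cO_2)\ \ge\ 5\left(W-\tfrac{11}{10}\OPT\right).
\]
\end{lemma}

\begin{proof}
Take an optimal schedule. We have $W-\OPT=2p_0+\sum_y(6p_y+3s_y)$ and $\OPT\ge4p_0+3\sum_y\kappa_y$. The right-hand side is therefore at most $8p_0+\sum_y(30p_y+15s_y-\frac32\kappa_y)$. The outside pairs, kept as blocks XX, provide $8p_0$.

Fix $y$, drop the index, and put $r=\kappa-4p-3s\ge0$. It suffices to put tasks that lie inside $y$ into slots of $y$, obtaining a weighted average target of at least
\[
24p+\tfrac{21}{2}s-\tfrac32r .
\]
Unplaced tasks and unused slots become singletons. If $\kappa\le2$ or $\kappa=5$, all tasks can be placed as they are.

Suppose a layout has at least $p$ long slots and at least $\kappa/4$ slots in total. After placing the pairs, at least $\kappa/4-p\ge3s/4$ slots remain for the singles. This gives a target of at least $24p+14\cdot\frac34s$, as required. It covers $\kappa=4k$, $\kappa=4k+3$, and $\kappa=4k+2$ with $p<k$. If $\kappa=4k+2$ and $p=k$, then $s=0$. Splitting one pair between the two short slots gives $24p+4$.

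It remains to treat $\kappa=4k+1$ with $k\ge2$. Put $j=k-p$, so that $3s\le4j+1$.
\begin{itemize}
\item If $j\ge2$, both layouts hold all the pairs. On average they also hold $\frac34\min\{s,j\}+\frac14\min\{s,j+1\}=\min\{s,j+\frac14\}\ge\frac34s$ singles.
\item If $j=1$, then $s\le1$. Layout 1 holds everything, and so does layout 2 after one pair is split. Both targets are at least $24p+14s$.
\item If $j=0$, then $s=0$ and $r=1$. Layout 1 gives $24p$. Layout 2 holds $p-2$ pairs and three other tasks, which gives $24p-6$. The average is $24p-\frac32$.\qedhere
\end{itemize}
\end{proof}

\paragraph{Local search.}
Fix a layout; we may assume $n\ge2$. Every non-empty subset of a block is a block. With $v(\emptyset)=0$, the potential is supermodular on the subsets of a block. Indeed, in a block $\{x,x',z\}$ of type XXZ, the successive marginal values of $x$ are $0\le1\le2$ when $x'$ is added before $z$, and $0\le2\le2$ in the other order. Those of $z$ are $0\le2\le3$.

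Let $\cA$ be the current partition. For $Q\subseteq A\in\cA$, define the \emph{loss} $\lambda(Q)=v(A)-v(A\setminus Q)$. It is submodular on the subsets of $A$ and vanishes on $\emptyset$, so it is subadditive.

A \emph{move} is a family $\cP$ of disjoint blocks, with union $S$. It replaces $\cA$ by $\cP$ together with the non-empty sets $A\setminus S$. Its \emph{gain} in potential is $v(\cP)-\sum_{A\in\cA}\lambda(A\cap S)$. The \emph{graph of the move} has one edge for each element of $S$, joining the blocks of $\cP$ and $\cA$ that contain it. For an integer $w$, the move is \emph{$w$-narrow} if $|S|\le w\log_2n$ and this graph has cutwidth at most $w$. The latter means that, in some ordering of the vertices, at most $w$ edges leave each initial segment.

\begin{lemma}\label{lem:search}
For fixed $w$, a deterministic polynomial-time algorithm either finds a move of positive gain or correctly reports that no $w$-narrow move has positive gain.
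\end{lemma}

\begin{proof}
We adapt the colour coding of \cite{Cyg}. Let $k=\min\{n,\lfloor w\log_2n\rfloor\}$. By \cite{NSS}, one can construct in time $2^{O(k)}n^{O(1)}$ a family of $k$-colourings of $U$ such that every set of at most $k$ elements receives distinct colours in one of them.

For each colouring, form a digraph on the states $(I,R)$, where $I$ is a set of colours, $R\subseteq U$ and $|R|\le3w+3$. An \emph{insertion} arc takes a block $P$ whose elements have distinct colours outside $I$. It adds these colours to $I$ and adds $P$ to $R$, with weight $v(P)$. A \emph{payment} arc removes from $R$ a non-empty set $Q$ contained in a block of $\cA$, with weight $-\lambda(Q)$. The digraph is acyclic and has polynomial size. Compute a heaviest path from $(\emptyset,\emptyset)$ to a state with $R=\emptyset$.

The blocks inserted along such a path are disjoint, and each inserted element is paid for once. By subadditivity, they form a move whose gain is at least the weight of the path.

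Conversely, take a $w$-narrow move and a colouring that is injective on $S$. Insert its blocks in the order that witnesses the cutwidth, and pay for $A\cap S$ as soon as it is entirely inserted. A block $A$ for which $A\cap S$ is only partly inserted has an edge crossing the current cut, so there are at most $w$ such blocks. We thus obtain a path whose weight is the gain of the move.
\end{proof}

\paragraph{Algorithm.}
Let $\eta=\varepsilon/7$, and let $w$ be a sufficiently large constant depending only on $\eta$. For each layout, start from the partition into singletons and apply Lemma~\ref{lem:search} until it reports that no $w$-narrow move has positive gain. Return the shorter of the two resulting schedules.

The potential is an integer between $0$ and $2n$, so the running time is polynomial.

\paragraph{Analysis.}
Let $\cA$ be the final partition for one layout, and let $\cO$ be any partition for the same layout. Our goal is the inequality
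\begin{equation}\label{eq:goal}
5\,\sav(\cA)\ \ge\ \theta(\cO)-31\eta n .
\end{equation}

Let $\Gamma$ be the bipartite multigraph whose vertex set is the disjoint union of $\cA$ and $\cO$, and whose edge set is $U$. An element $e$ joins the two blocks $A(e)\in\cA$ and $O(e)\in\cO$ that contain it. The degrees are at most $3$. A set $S\subseteq U$ defines the move made of the non-empty sets $O\cap S$, $O\in\cO$. The graph of this move is the subgraph of $\Gamma$ with edge set $S$. Call $S$ \emph{narrow} if this move is $w$-narrow. Subsets of narrow sets are narrow, and so is every set of at most $w$ elements.

An \emph{exchange} consists of a multiset $\cP$ of subsets of blocks of $\cO$ and a multiset $\cQ$ of subsets of blocks of $\cA$. Its \emph{value} is $\sum_{P\in\cP}v(P)-\sum_{Q\in\cQ}\lambda(Q)$, and its \emph{support} is the set of elements occurring in it. It is \emph{balanced} if every element occurs equally often in $\cP$ and in $\cQ$.

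\begin{lemma}\label{lem:uncross}
A balanced exchange with narrow support has value at most $0$.
\end{lemma}

\begin{proof}
If two members of $\cP$, or two members of $\cQ$, are incomparable subsets of the same block, replace them by their union and intersection. Multiplicities are preserved. The value does not decrease, since $v$ is supermodular and $\lambda$ is submodular. The sum of the squared sizes increases, so the process stops.

The members within each block now form a chain. The non-empty ones are therefore the non-empty traces on that block of $S_1,S_2,\dots$, where $S_j$ is the set of elements of multiplicity at least $j$. Hence the value is the sum of the gains of the moves defined by the $S_j$. These sets are narrow, so none of the gains is positive.
\end{proof}

We next attach two integers to each element: the cost $c$ of taking it from $\cA$, and the gain $g$ from offering it to $\cO$. Functions on elements are extended to sets by summation. Put $g_0=0$ and, for $d\ge0$,
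\[
c_d(e)=\min_{e\in Q\subseteq A(e)}\bigl(\lambda(Q)-g_d(Q\setminus\{e\})\bigr),\qquad
g_{d+1}(e)=\max_{e\in P\subseteq O(e)}\bigl(v(P)-c_d(P\setminus\{e\})\bigr).
\]
The choice $P=\{e\}$ gives $g_1\ge0$. By induction, $g_d$ is non-decreasing and $c_d$ is non-increasing in $d$. The choice $Q=\{e\}$ gives $c_d(e)\le\bar c(e)$, where $\bar c(e)=2$ for a task and $\bar c(e)=3$ for a slot.

Unfolding the recursion yields two exchanges, which we call \emph{witnesses}. The first has value $g_d(e)$ and is balanced except for one extra occurrence of $e$ in $\cP$. For $d=0$ it is $\cP=\{\{e\}\}$, $\cQ=\emptyset$. The second has value $-c_d(e)$ and is balanced except for one extra occurrence of $e$ in $\cQ$. Each is obtained from the optimal $P$ or $Q$ by adding the witnesses for its other elements. Their supports lie in the ball of $\Gamma$ of radius $2d+2$ around either end of $e$.

Let $D=\lceil3/\eta\rceil$. For $d\le D$, the two witnesses of $e$ together form a balanced exchange whose support has size bounded in terms of $\eta$. For $w$ large enough, Lemma~\ref{lem:uncross} gives
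\[
0\le g_d(e)\le c_d(e)\le\bar c(e)\qquad(d\le D).
\]
In particular $g_D(U)\le3n$, so some $d<D$ satisfies $g_{d+1}(U)-g_d(U)\le\eta n$. Fix this $d$ and write $g=g_d$ and $c=c_d$. Call $O\in\cO$ \emph{exceptional} if $g_{d+1}\ne g_d$ on one of its elements. At most $\eta n$ blocks are exceptional. All other blocks of $\cO$, and all blocks of $\cA$, are \emph{regular}.

Define the \emph{slacks} $\Delta(A)=v(A)-g(A)$ for $A\in\cA$ and $\Delta(O)=c(O)-v(O)$ for $O\in\cO$.

\begin{lemma}\label{lem:fixed}
Regular blocks have non-negative slack. Moreover,
\begin{align}
c(e)&=\min\{\bar c(e),\ g(e)+\Delta(A)\}&&\text{for }e\in A\in\cA,\label{eq:A}\\
g(e)&=\max\{0,\ c(e)-\Delta(O)\}&&\text{for }e\in O\in\cO,\ O\text{ regular}.\label{eq:O}
\end{align}
\end{lemma}

\begin{proof}
The choice $Q=A$ gives $g(e)+\Delta(A)$. Since $g\ge0$, it is at least as good as any $Q$ with $|A\setminus Q|\le1$, because these sets all have loss $v(A)$. If $|A|\le2$, there is no other choice, and this value is at most $2\le\bar c(e)$. If $|A|=3$, the only other choice is $Q=\{e\}$, which gives $\bar c(e)$. This proves \eqref{eq:A}.

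The choices $P=\{e\}$ and $P=O$ give the two terms of \eqref{eq:O}. If $|O|=3$, the choice $O\setminus\{e'\}$ is no better than $O$, because $v(O)-v(O\setminus\{e'\})=\bar c(e')\ge c(e')$. Finally, $g\le c$ shows that both slacks are non-negative.
\end{proof}

Call an element \emph{neutral} if $c(e)-g(e)=2$. Let $H$ be the subgraph of $\Gamma$ formed by the regular blocks of slack $2$ and the neutral elements joining two such blocks. Moves of logarithmic size are used only to show that $H$ is sparse. This relies on the following lemma of Cygan, in which the depth of a tree edge is the distance from the root to its nearer end.

\begin{fact}[{\cite[Lemma 3.8]{Cyg}}]\label{fact:cygan}
Consider a loopless multigraph with $N$ vertices and minimum degree at least $3$. Suppose each edge is labelled by a set of at most $\gamma$ letters, and each letter occurs in at most $\gamma$ labels, where $\gamma\ge1$. Then the multigraph contains a rooted tree $T$ with at most $4$ leaves and at most $4(\log_{3/2}N+2)$ vertices, and two further edges $e_1,e_2$ with both ends in $T$, such that any two edges of $T$ with intersecting labels have depths differing by at most $\beta=\lceil\log_{3/2}(12\gamma^2)\rceil$.
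\end{fact}

\begin{lemma}\label{lem:sparse}
If $w$ is large enough in terms of $\eta$, then $|E(H)|\le(1+\eta)|V(H)|$.
\end{lemma}

\begin{proof}
We first associate an exchange with any subgraph $K$ of $H$. Put the blocks of $K$ from $\cO$ in $\cP$, and those from $\cA$ in $\cQ$. For each such block $O$ and each $e\in O\setminus E(K)$, add the witness of $-c(e)$. For each such block $A$ and each $e\in A\setminus E(K)$, add the witness of $g(e)$. The result is balanced. Since $\lambda(A)=v(A)$, its value is
\begin{equation}\label{eq:value}
\sum_{e\in E(K)}\bigl(c(e)-g(e)\bigr)-\sum_{B\in V(K)}\Delta(B)=2\bigl(|E(K)|-|V(K)|\bigr).
\end{equation}
Every edge of its support has both ends within distance $2D$ of a common vertex of $K$.

Suppose the lemma fails, and let $H'$ be a minimal subgraph of $H$ with $|E(H')|>(1+\eta)|V(H')|$. It is connected, has minimum degree at least $2$, and is not a cycle. It has no run of $k\ge1/\eta$ consecutive vertices of degree $2$, since deleting them would remove only $k+1\le(1+\eta)k$ edges. Suppressing the vertices of degree $2$ gives a cubic multigraph $H^*$. Each of its edges represents a path, closed in the case of a loop, of length at most $1+1/\eta$.

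To eliminate loops, pass to the bipartite double cover of $H^*$, which is cubic and has at most $4n$ vertices. Label each of its edges by the set of vertices of $\Gamma$ within distance $2D$ of the path it represents. Since $\Gamma$ has maximum degree $3$, Fact~\ref{fact:cygan} applies with $\gamma$ depending only on $\eta$. Let $K\subseteq H$ be the union of the paths represented by the edges of $T+e_1+e_2$.

The connected graph $T+e_1+e_2$ has two independent cycles, and its projection to $H^*$ is locally injective. Such a map is injective on fundamental groups, so the image also has at least two independent cycles. Hence $|E(K)|>|V(K)|$, and the value \eqref{eq:value} is positive.

It remains to check that the support is narrow. Each of its edges has both ends in the label of one edge of $T+e_1+e_2$, so it has $O_\eta(\log n)$ edges. List first the at most $2\gamma$ vertices in the labels of $e_1$ and $e_2$. List the other vertices by increasing \emph{level}, defined as the least depth of an edge of $T$ whose label contains the vertex. The tree has at most $4$ edges of each depth, so each level has at most $4\gamma$ vertices. A support edge that avoids the first group joins levels differing by at most $\beta$. The cutwidth is therefore at most $3(2\gamma+4\gamma(\beta+1))$. For $w$ large enough, this contradicts Lemma~\ref{lem:uncross}.
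\end{proof}

We now charge the targets of $\cO$ to the savings of $\cA$. The \emph{state} of $e$ is the two-digit word $c(e)g(e)$. Give each element the following price $\varphi(e)$. Neutral states are printed in bold.
\begin{center}
\begin{tabular}{c|cccccccccc}
state & $00$ & $10$ & $11$ & $\nt{20}$ & $21$ & $22$ & $30$ & $\nt{31}$ & $32$ & $33$\\ \hline
task & 0 & 5 & 8 & 8 & 10 & 14 & & & & \\
slot & 0 & 4 & 6 & 7 & 9 & 14 & 10 & 11 & 14 & 16
\end{tabular}
\end{center}
Define the \emph{excesses} $\ex(A)=5\,\sav(A)-\varphi(A)$ for $A\in\cA$ and $\ex(O)=\varphi(O)-\theta(O)$ for $O\in\cO$. Let $\nu(B)$ be the number of neutral elements of a block $B$.

\begin{lemma}\label{lem:table}
A regular block $B$ satisfies $\ex(B)\ge2-\nu(B)$ if $\Delta(B)=2$, and $\ex(B)\ge\nu(B)$ otherwise.
\end{lemma}

\begin{proof}
A singleton of $\cA$ has state $00$, slack $0$ and excess $0$. A regular singleton of $\cO$ has $g=0$. Either its slack and its excess are both $0$, or its excess is at least $4$. The claim holds in these cases.

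For a larger block of $\cA$, the values of $g$ sum to $v(A)-\Delta(A)$ and determine $c$ by \eqref{eq:A}. For a larger regular block of $\cO$, the values of $c$ sum to $v(O)+\Delta(O)$ and determine $g$ by \eqref{eq:O}. All these values are integers between $0$ and $\bar c$. Table~\ref{tab} lists every possibility, up to exchanging the two tasks, and the claim can be read from each entry. The only negative excess is $-1$, for the block $[\nt{20},\nt{20}|\nt{20}]$ of $\cO$, which has slack $2$ and three neutral elements.
\end{proof}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cc|p{6.1cm}|p{6.1cm}}
type & $\Delta$ & blocks of $\cA$ & regular blocks of $\cO$\\ \hline\hline
XX & & $5\,\sav=10$ & $\theta=8$\\ \hline
& 0 & \st{11,00}{8} & \st{11,00}{8}\\
& 1 & \st{10,10}{10} & \st{21,00}{10};\quad \st{10,10}{10}\\
& 2 & & \st{\nt{20},10}{13}\\
& 3 & & \st{\nt{20},\nt{20}}{16}\\ \hline\hline
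XZ & & $5\,\sav=15$ & $\theta=14$\\ \hline
& 0 & \st{22|00}{14};\quad \st{11|11}{14};\quad \st{00|22}{14} & the same three entries\\
& 1 & \st{21|10}{14};\quad \st{10|21}{14} & \st{21|10}{14};\quad \st{10|21}{14};\quad \st{00|32}{14}\\
& 2 & \st{\nt{20}|\nt{20}}{15} & \st{\nt{20}|\nt{20}}{15};\quad \st{10|\nt{31}}{16}\\
& 3 & & \st{\nt{20}|30}{18}\\ \hline\hline
XXZ & & $5\,\sav=30$ & $\theta=24$\\ \hline
& 0 & \st{22,22|00}{28};\quad \st{22,11|11}{28};\newline \st{22,00|22}{28};\quad \st{11,11|22}{30};\newline \st{11,00|33}{24} & the same five entries\\
& 1 & \st{22,21|10}{28};\quad \st{22,10|21}{28};\newline \st{21,21|21}{29};\quad \st{21,10|32}{29};\newline \st{10,10|33}{26} & \st{21,21|10}{24};\quad \st{21,10|21}{24};\newline \st{21,00|32}{24};\quad \st{10,10|32}{24}\\
& 2 & \st{22,\nt{20}|\nt{20}}{29};\quad \st{21,21|\nt{20}}{27};\newline \st{21,\nt{20}|\nt{31}}{29};\quad \st{\nt{20},\nt{20}|32}{30} & \st{\nt{20},\nt{20}|\nt{20}}{23};\quad \st{\nt{20},10|\nt{31}}{24}\\
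& 3 & \st{21,\nt{20}|30}{28};\quad \st{\nt{20},\nt{20}|\nt{31}}{27} & \st{\nt{20},\nt{20}|30}{26}\\
& 4 & \st{\nt{20},\nt{20}|30}{26} & \\ \hline
\end{tabular}
\caption{All regular blocks with at least two elements. An entry gives the states of the tasks, the state of the slot after the bar, and then the total price $\varphi$.}
\label{tab}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An exceptional block satisfies $\ex(O)\ge-24\ge\nu(O)-27$. The price of each element cancels between its two blocks, so Lemma~\ref{lem:table} gives
\[
5\,\sav(\cA)-\theta(\cO)=\sum_{B\in V(\Gamma)}\ex(B)\ \ge\ 2|V(H)|-\sum_{B\in V(H)}\nu(B)+\sum_{B\notin V(H)}\nu(B)-27\eta n .
\]
A neutral element contributes $-2$ to the last two sums together if it is an edge of $H$, and at least $0$ otherwise. By Lemma~\ref{lem:sparse} and $|V(H)|\le2n$, the right-hand side is at least
\[
2|V(H)|-2|E(H)|-27\eta n\ \ge\ -31\eta n .
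\]
This proves \eqref{eq:goal}.

The processor works for $2$ time units on each $X$-task, so $|X|\le\OPT/2$. The number of slots is at most $\sum_y\alpha(y)/3\le\OPT/9$. Hence $n\le\OPT$ in both layouts. Apply \eqref{eq:goal} to the partitions $\cO_1$ and $\cO_2$ of Lemma~\ref{lem:layout}. The schedule computed for layout $i$ has makespan at most $W-\theta(\cO_i)/5+7\eta\,\OPT$. The shorter of the two is at most their weighted average, so
\[
C_{max}\ \le\ W-\tfrac15\left(\tfrac34\theta(\cO_1)+\tfrac14\theta(\cO_2)\right)+7\eta\,\OPT\ \le\ \left(\tfrac{11}{10}+\varepsilon\right)\OPT .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Berman} P.~Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. \emph{SWAT 2000}, LNCS 1851, 214--219.

\bibitem{CG} D.~Chakrabarty and G.~Goel. On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. \emph{SIAM Journal on Computing} 39 (2010), 2189--2211.

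\bibitem{Cyg} M.~Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. \emph{FOCS 2013}. Numbering as in arXiv:1304.1424.

\bibitem{DGKS} B.~Darties, R.~Giroudeau, J.-C.~K\"onig and G.~Simonin. Some complexity and approximation results for coupled-tasks scheduling problem according to topology. \emph{RAIRO Operations Research} 50 (2016), 781--795.

\bibitem{DF} R.~Duh and M.~F\"urer. Approximation of $k$-set cover by semi-local optimization. \emph{STOC 1997}, 256--264.

\bibitem{GKDS} R.~Giroudeau, J.-C.~K\"onig, B.~Darties and G.~Simonin. Bounds and approximation results for scheduling coupled-tasks with compatibility constraints. \emph{PMS 2016}, 94--97. arXiv:1706.02200.

\bibitem{KLS} M.~Karpinski, M.~Lampis and R.~Schmied. New inapproximability bounds for TSP. \emph{Journal of Computer and System Sciences} 81 (2015), 1665--1677. Numbering as in arXiv:1303.6437.

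\bibitem{NSS} M.~Naor, L.~J.~Schulman and A.~Srinivasan. Splitters and near-optimal derandomization. \emph{FOCS 1995}, 182--191.

\bibitem{Neu} M.~Neuwohner. A $4/3$-approximation for the maximum leaf spanning arborescence problem in DAGs. \emph{IPCO 2024}.

\bibitem{Ruozzi} N.~Ruozzi. The Bethe partition function of log-supermodular graphical models. \emph{NIPS 2012}.

\bibitem{Shapiro} R.~D.~Shapiro. Scheduling coupled tasks. \emph{Naval Research Logistics Quarterly} 27 (1980), 489--498.

\bibitem{SDGK} G.~Simonin, B.~Darties, R.~Giroudeau and J.-C.~K\"onig. Isomorphic coupled-task scheduling problem with compatibility constraints on a single processor. \emph{Journal of Scheduling} 14 (2011), 501--509.

\bibitem{WYY} C.~Wang, D.~Yu and W.~Yu. A $(3/2+\varepsilon)$-approximation for weighted 3-set packing. arXiv:2611.28541, 2026.

\end{thebibliography}

\end{document}
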